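\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}

\title{Minimax rates for the linear part of a partially linear classifier in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the sparse linear part of a partially linear classification rule can be estimated when the nonlinear part is an unknown function in a Sobolev reproducing kernel Hilbert space. In least squares regression, not knowing the nonlinear part costs nothing in rate. We show that in classification this remains true when the margin exponent exceeds $1/2$, and fails by a power of the sample size below $1/2$. For separable classes, the minimax error is the geometric mean of the sparse rate $s\log(3p/s)/n$ and the nonparametric rate of the decision boundary, whenever the latter is the larger. Upper and lower bounds match up to constants. The upper bound is attained in polynomial time, with unknown link and design, by balanced gradient steps for a ramp-loss support vector machine. The lower bound holds even for a known link and independent covariates.
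\end{abstract}

\section{Introduction}

The partially linear support vector machine (SVM) predicts a label $Y\in\{-1,+1\}$ from features $X=(Z,T)$ by the sign of a linear function of $Z$ plus a function of $T$. The second function lies in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ and supplies flexibility. The linear coefficients are the part that one interprets, so their accuracy is of separate interest.

Xia, Hou and Lv (2020) studied the hinge loss with an $\ell_1$ penalty and an RKHS penalty, for $s$ active coefficients out of $p$. When the kernel eigenvalues decay like $\ell^{-2\alpha}$, their best bound on the error of the coefficients is
\begin{equation}\label{old}
\sqrt{s\log p/n}+n^{-\alpha/(2\alpha+1)}.
\end{equation}
They asked whether the functional complexity can be removed from this error, and what the lower bound is under margin information.

Related work suggests that the complexity should disappear. In partially linear regression, the coefficients can be estimated as well as if the nonlinear part were known (M\"uller and van de Geer, 2015; Yu, Levine and Cheng, 2019). Zhang, Zhao and Lian (2022) proved such an oracle property for the hinge-risk minimizer of a functional partially linear SVM. For partially linear binary choice in fixed dimension, Krief (2014) obtained rates close to $n^{-1/2}$ under strong smoothness. All these results concern rates no faster than $n^{-1/2}$. However, a sharp margin makes classification non-regular, and a purely linear boundary can then be estimated at rates up to $1/n$ (Ibragimov and Has'minskii, 1981; Mukherjee, Banerjee and Ritov, 2021). To our knowledge, the effect of a nonparametric component on these fast rates has not been determined.

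We answer both questions for the coefficients of the Bayes rule. Write $Z=(U,W)$ with $U\in\mathbb R$ and $W\in\mathbb R^p$. A classifier does not depend on the scale of its score, so we fix the coefficient of $U$ at one, as in Horowitz (1992), and put
\[
f_{\beta,g}(X)=U+\beta'W+g(T),\qquad f^*=f_{\beta^*,g^*}.
\]
We assume that $\E[Y|X]$ is an unknown function of $(f^*(X),T)$ that behaves like $\sgn(f^*)|f^*|^\gamma$ near the boundary. Separable classes have $\gamma=0$, and the logistic model has $\gamma=1$.

Our main result is the minimax rate for $\beta^*$ for every $\gamma\in[0,1]\setminus\{1/2\}$. The rate is never slower than the first term of \eqref{old}. Nevertheless, for $\gamma<1/2$ it depends on the functional complexity, and sparsity and complexity enter through a \emph{product}. For separable classes it is
\begin{equation}\label{gm}
\frac{s\log(3p/s)}{n}+\sqrt{\frac{s\log(3p/s)}{n}\cdot n^{-\alpha/(\alpha+1)}},
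\end{equation}
whereas only the first term remains if $g^*$ is known.

For fixed $p$, \eqref{gm} is $n^{-(\alpha+1/2)/(\alpha+1)}$. This is also the rate for integrals of a support boundary (Korostelev and Tsybakov, 1993; Rei{\ss} and Selk, 2017), the closest phenomenon that we know. There the target is a functional of the unknown curve, and lower bounds move the target by moving the curve. Here $W$ may be independent of $T$, so no change in $g^*$ imitates a change in $\beta^*$. Our lower bound instead shows that uncertainty about $g^*$ blurs the link, which gives a non-regular model finite Fisher information.

The estimator uses the truncated hinge, or ramp, loss (Wu and Liu, 2007), whose gradient involves only the observations in a band around the current boundary. Band updates, and the regret argument for our starting value, come from Zhang, Shen and Awasthi (2020) and Zhang and Li (2021). We remove the effect of the error in $g^*$ by kernel balancing weights (Huang et al., 2007; Hirshberg and Wager, 2021), and impose sparsity by hard thresholding (Jain, Tewari and Kar, 2014).

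Section 2 gives the conditions, the estimator and the main theorems. Section 3 contains the proofs, and Section 4 discusses what remains open.

{\bf Notations.} For a vector, $\|\cdot\|_q$ is the $\ell_q$-norm and $\|\cdot\|_{(k)}$ is the largest Euclidean norm of a subvector with at most $k$ entries. The map $\mathcal T_k$ keeps the $k$ entries of largest magnitude and sets the others to zero. For a function, $\|\cdot\|_2$ is the $L_2$-norm under the law of its argument. Positive constants $c,C$ may change from line to line and never depend on $(n,p,s)$. We write $a_n\simeq b_n$ if $c\le a_n/b_n\le C$. The misclassification risk is $\mathcal R(f)=\Pb(Y\ne\sgn f(X))$.

\section{Conditions and Main Theorems}

We observe $n$ independent copies of $(X,Y)$, where $T\in[0,1]^d$ and $d$ is fixed. The norm of $\mathcal H_K$ is equivalent to the Sobolev norm of order $\alpha d$, with $\alpha>1/2$. This covers the Mat\'ern kernels and corresponds to eigenvalues of order $\ell^{-2\alpha}$. In particular $\|g\|_\infty\le\kappa\|g\|_K$ for a constant $\kappa$.

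Cut $[0,1]^d$ into $m$ equal cubes. Let $\Pi_m$ be the Lebesgue $L_2$-projection onto the functions that are polynomials of degree less than $\alpha d$ on each cube. Then (Dupont and Scott, 1980)
\begin{equation}\label{approx}
\int(g-\Pi_mg)^2\,dt\le Cm^{-2\alpha}\|g\|_K^2 .
\end{equation}

Throughout, $\beta^*$ has at most $s$ nonzero entries, $1\le s\le p$, $\|\beta^*\|_2\le1$ and $\|g^*\|_K\le1$. The assumptions involve a constant $L$, and $v$ ranges over the unit vectors of $\mathbb R^p$.

{\bf Assumption A.} (i) The density of $T$ lies in $[1/L,L]$. (ii) $\E[\exp\{(v'W/L)^2\}|T]\le2$. (iii) Given $(W,T)$, the variable $U$ has a density $q(u|w,t)\le L$ that is $L$-Lipschitz in $u$. For some unit vector $v_0$ it satisfies $q(u|w,t)\ge L^{-1}\exp\{-Lu^2-L(v_0'w)^2\}$.

Only $U$ has to be continuous. The coordinates of $W$ may be discrete.

{\bf Assumption B.} For some $\gamma\in[0,1]$ and some measurable $F$, we have $\E[Y|X]=F(f^*(X),T)$, where
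\[
L^{-1}\min\{|x|,1\}^\gamma\le\sgn(x)F(x,t)\le L|x|^\gamma\qquad(x\ne0).
\]

Thus $\sgn f^*$ is the Bayes rule. The link $F$ is unknown, may vary arbitrarily with $t$, and need not be continuous, monotone or symmetric. For $\gamma>0$, the margin condition of Mammen and Tsybakov (1999) holds with exponent $1/\gamma$.

{\bf Assumption C.} (i) The smallest eigenvalue of $\E[\mathrm{Cov}(W|T)]$ is at least $1/L$. (ii) The function $\pi(x,t)=\E[W\,|\,U+{\beta^*}'W=x,\,T=t]$ satisfies
\[
\|v'\pi(0,\cdot)\|_K\le L,\qquad \|v'\pi(x,\cdot)-v'\pi(y,\cdot)\|_K\le L|x-y| .
\]

Part (i) is the usual identifiability condition. Part (ii) is the analogue of the smoothness of projections assumed in partially linear regression.

Assumptions A and C hold for large $L$ in the following example: $T$ satisfies A(i), and $Z$ is a smooth function of $T$ (all unit projections bounded in $\mathcal H_K$) plus an independent, well-conditioned Gaussian vector. In this example, the linear part of any population hinge-risk minimizer is a multiple of $(1,\beta^*)$, so we estimate the same direction as Xia, Hou and Lv. This follows as in Li and Duan (1989): conditioning a partially linear score on $(U+{\beta^*}'W,T)$ keeps it in the class, and strictly lowers its hinge risk unless its linear part is such a multiple.

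Put $\nu=1+2\gamma$. For a sample size $N$, define
\[
\tau_N=\frac{s\log(3p/s)}{N},\qquad \delta_N=N^{-\alpha/(\alpha\nu+1)},\qquad m_N=\big\lceil\delta_N^{-1/(\alpha d)}\big\rceil^d ,
\]
so that $m_N\simeq\delta_N^{-1/\alpha}=N\delta_N^\nu$. The rates are
\begin{equation}\label{rates}
r_n^\circ=\tau_n^{1/\min\{\nu,2\}},\qquad H_n=\delta_n+r_n^\circ,\qquad r_n=\sqrt{\tau_n}\,H_n^{(1/2-\gamma)_+}.
\end{equation}
We assume $\tau_n\le1$. Then $\tau_n\le r_n^\circ\le r_n\le H_n$.

The estimator is built from three steps. Each use of a step takes fresh observations.

{\bf Initial step.} Let $\Theta=\{(\beta,g):\|\beta\|_2\le1,\ \|\beta\|_1\le\sqrt s,\ \|g\|_K\le1\}$, a convex subset of the Hilbert space $\mathbb R^p\times\mathcal H_K$. Fix constants $h\in(0,1)$ and $J$, and take $J$ batches of size $N=\lfloor n/(2J)\rfloor$. Start at $\theta_1=0$. Let $\theta_{j+1}$ be the projection onto $\Theta$ of $\theta_j+J^{-1/2}\widehat G_j$, where
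\[
\widehat G_j=\frac1{2Nh}\sum_{i\in\text{batch }j}Y_i\one\{|f_{\theta_j}(X_i)|\le h\}\big(W_i,K(T_i,\cdot)\big)
\]
is the negative gradient of the empirical ramp loss of width $h$. Return the average $\bar\beta$ of the linear parts of $\theta_1,\dots,\theta_J$.

{\bf Boundary step.} The input is a vector $\beta$ and a batch of size $N$. On each of the $m_N$ cubes, rescaled to $[0,1]^d$, consider the polynomials $P$ of degree less than $\alpha d$ with coefficients in $\delta_N\mathbb Z\cap[-M_0,M_0]$. Here the constant $M_0-1$ bounds the coefficients of $\Pi_mg$ for all $m$ and all $\|g\|_K\le1$. On each cube, choose the $P$ for which $\sgn f_{\beta,P}$ makes the fewest training errors in that cube. Return the resulting piecewise polynomial $\tilde g$. It is bounded by a constant $M\ge\kappa$.

{\bf Linear step.} The input is $(\beta,\tilde g)$, a width $h\le1$, and two batches $\mathcal I,\mathcal J$ of size $N$. Put
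\[
V_i=U_i+\beta'W_i,\qquad B_i=\one\{|V_i+\tilde g(T_i)|\le h\}.
\]
Let $\widetilde K$ be the kernel $e^{-|x-y|}K(t,t')$ on $[-M-1,M+1]\times[0,1]^d$, and write $\widetilde K_i=\widetilde K((V_i,T_i),\cdot)$ when $B_i=1$. Let $\omega$ be the solution of least Euclidean norm of
\begin{equation}\label{bal}
\min_\omega\Big\|\sum_{i\in\mathcal I}B_iY_i\widetilde K_i-\sum_{i\in\mathcal J}B_i\omega_i\widetilde K_i\Big\|_{\widetilde K},\qquad \|\omega\|_\infty\le1,\quad\|\omega\|_1\le C_1Nh^{1+\gamma}.
\end{equation}
With $k=\min\{p,k_0s\}$, return
\[
\beta^+=\mathcal T_k\big(\beta+\lambda h^{1-\gamma}G\big),\qquad G=\frac1{2Nh}\Big(\sum_{i\in\mathcal I}B_iY_iW_i-\sum_{i\in\mathcal J}B_i\omega_iW_i\Big).
\]
The tuning parameters $C_1,k_0,\lambda$ are constants.

Starting from $\bar\beta$, we alternate the boundary and linear steps for $O(\log n)$ rounds, with the schedule given in Section 3.1. The result is $\hat\beta$, and one last boundary step gives $\hat g$. Only convex programs and searches over $n^{O(1)}$ candidates are involved, so the running time is polynomial in $n$ and $p$.

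\begin{thm}
Let $\eta\in(0,1)$. There are tuning constants and a constant $C$, depending only on $(K,\gamma,L,\eta)$, such that under Assumptions A, B and C, with probability at least $1-\eta$,
\begin{gather*}
\|\hat\beta-\beta^*\|_2\le Cr_n,\\
\|\hat g-g^*\|_2\le CH_n,\qquad \mathcal R(f_{\hat\beta,\hat g})-\mathcal R(f^*)\le CH_n^{1+\gamma}.
\end{gather*}
If $g^*$ is known and is used in place of every $\tilde g$, the first bound holds with $r_n^\circ$ in place of $r_n$.
\end{thm}

The last two bounds are by-products, and combine the familiar orders for smooth and for linear boundaries. The first bound is the main one, and it cannot be improved.

\begin{thm}
Let $U\sim N(0,1)$, $W\sim N(0,I_p)$ and $T\sim\mathrm{Unif}[0,1]^d$ be independent. Let the link be known and equal to one of the following:
\begin{itemize}
\item[(a)] $F(x)=\frac12\sgn(x)\min\{|x|,1\}^\gamma$, with $\gamma\in[0,1]\setminus\{1/2\}$;
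\item[(b)] $F(x)=\sgn(x)$, with $\gamma=0$.
\end{itemize}
There is $c>0$, depending only on $(K,\gamma)$, such that
\[
\inf_{\tilde\beta}\ \sup_{\beta^*,\,g^*}\ \Pb\big(\|\tilde\beta-\beta^*\|_2\ge cr_n\big)\ge\frac14 ,
\]
where the infimum is over all estimators. If $g^*=0$ is known, the same holds with $r_n^\circ$ in place of $r_n$.
\end{thm}

These models satisfy Assumptions A, B and C for large $L$, since $\pi(x,t)=x\beta^*/(1+\|\beta^*\|_2^2)$. For such $L$ and $\gamma\ne1/2$, the minimax rate in probability is therefore $r_n$, and it is $r_n^\circ$ when $g^*$ is known.

The rate has a simple interpretation. The boundary can be located only to within $H_n$. A link with $\gamma<1/2$ that is blurred at this scale has Fisher information of order $H_n^{2\gamma-1}$, and $r_n$ is the usual sparse rate for that amount of information. Two consequences follow from \eqref{rates}.

\begin{cor}
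For separable classes, and for labels flipped independently with probability $1/4$, the minimax rate for $\beta^*$ is \eqref{gm}.
\end{cor}

For example, let $\alpha=1$ and let $p$ be fixed. The boundary is then estimated at rate $n^{-1/2}$. The rate for $\beta^*$ is $n^{-1}$ if $g^*$ is known, and $n^{-3/4}$ if it is not.

\begin{cor}
For $\gamma\ne1/2$, not knowing $g^*$ multiplies the minimax rate for $\beta^*$ by a factor of order $(1+\delta_n/r_n^\circ)^{(1/2-\gamma)_+}$. Hence the oracle property holds if and only if
\[
\gamma>1/2\qquad\text{or}\qquad \liminf_n\ s\log(3p/s)\,n^{-1/(\alpha\nu+1)}>0 .
\]
\end{cor}

\section{Proofs}

We first deduce Theorem 1 from three lemmas, one for each step. We then prove the lemmas, and finally the lower bound. For a given $\beta$ we write $b=\beta^*-\beta$. The inputs of a step are independent of its batches and are treated as fixed. Constants in the lemmas depend only on $(K,\gamma,L)$.

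\subsection{Proof of Theorem 1}

\begin{lem}
If $n\ge2J$, the initial step satisfies
\[
\E\|\bar\beta-\beta^*\|_2^{1+\gamma}\le C\big(h+J^{-1/2}+h^{-1}\sqrt{J\tau_n}\big).
\]
\end{lem}

\begin{lem}
Let $\|b\|_2\le1$ and $x\ge1$. With probability at least $1-C/x$, the boundary step satisfies $\|\tilde g-g^*\|_2\le C(\|b\|_2+x\delta_N)$.
\end{lem}

\begin{lem}
There are constants $C_1,k_0,\lambda$, $C_2\ge1$ and $h_0,\rho\in(0,1)$ with the following property. Suppose that $\|\tilde g\|_\infty\le M$, $x\ge1$, and
\begin{equation}\label{cond}
C_2\big(\|b\|_2+\|\tilde g-g^*\|_2\big)\le h\le h_0,\qquad h^{1+\gamma}\ge x\tau_N .
\end{equation}
Then, with probability at least $1-C/x$, the linear step satisfies
\[
\|\beta^+-\beta^*\|_2\le\rho\|b\|_2+x\,h^{1/2-\gamma}\sqrt{\tau_N}.
\]
\end{lem}

In Lemma 3 the error in $\tilde g$ produces no additive bias. It only limits how narrow the band can be.

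We may assume that $\tau_n$ is below a small constant, since otherwise we output $(\hat\beta,\hat g)=(0,0)$. This also forces $n$ to be large. Put $\mu=\rho^{-1/2}$. For large constants $C_3,x_0,C_4$, chosen in this order, define
\[
N_j=\Big\lfloor\frac n{16j^2}\Big\rfloor,\quad x_j=x_0j^2,\quad \epsilon_j=C_4\mu^jr_n,\quad \bar h_j=C_3(\epsilon_j+x_0j^4H_n).
\]
Let $J_n$ be the largest $j$ with $\epsilon_j\le\bar\epsilon:=h_0/(2C_3)$. The rounds are run in the order $j=J_n,\dots,1$. Round $j$ uses three batches of size $N_j$. Its width is $h_j=\bar h_j$ if $\gamma<1/2$, and $h_j=h_0$ otherwise. The last boundary step uses $N_1$ observations. Fewer than $n$ observations are needed in total.

Since $r_n\ge\tau_n\ge1/n$, we have $J_n\le C\log(1/\tau_n)\le C\log n$. Hence $J_n^4H_n$ is arbitrarily small when $\tau_n$ is small enough. So for $j\le J_n$,
\[
\bar h_j\le h_j\le h_0,\qquad \tau_{N_j}\le32j^2\tau_n,\qquad \delta_{N_j}\le32j^2\delta_n .
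\]
By Lemma 1 and Markov's inequality, the constants of the initial step can be chosen so that $\|\bar\beta-\beta^*\|_2\le\bar\epsilon/\mu\le\epsilon_{J_n}$ with probability at least $1-\eta/2$.

Suppose that round $j$ starts with $\|b\|_2\le\epsilon_j$. For $C_3$ large, Lemma 2 with $x=x_j$ gives the first condition in \eqref{cond} with probability at least $1-C/x_j$. The second condition holds for $C_3\ge32$, because $1+\gamma\le\min\{\nu,2\}$ and so
\[
h_j^{1+\gamma}\ge h_j^{\min\{\nu,2\}}\ge C_3x_0j^4\tau_n\ge x_j\tau_{N_j}.
\]
If $\gamma<1/2$, then $r_n\le H_n$ gives $h_j\le C'C_4\mu^jH_n$. Here and in the next display, $C'$ does not depend on $C_4\ge1$. Consequently, for every $\gamma$,
\[
x_jh_j^{1/2-\gamma}\sqrt{\tau_{N_j}}\le C'j^3(C_4\mu^j)^{1/2}r_n\le(\mu^{-1}-\rho)\epsilon_j ,
\]
provided that $C_4$ is large. By Lemma 3, the round ends with an error of at most $\epsilon_j/\mu=\epsilon_{j-1}$.

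By induction, $\|\hat\beta-\beta^*\|_2\le C_4r_n$. Lemma 2 with $x=x_0$ then gives $\|\hat g-g^*\|_2\le CH_n$. The failure probabilities of all the rounds and of this last step add up to at most $C/x_0$, which is below $\eta/2$ for $x_0$ large.

For any $f=f_{\beta,g}$, integration over $U$ gives
\begin{equation}\label{excess}
\mathcal R(f)-\mathcal R(f^*)=\E\big[|F(f^*,T)|\one\{ff^*<0\}\big]\le C\,\E|f-f^*|^{1+\gamma}.
\end{equation}
Since $1+\gamma\le2$, the risk bound follows. If $g^*$ is known, the same proof applies with $\delta_n$ replaced by $0$, which turns both $H_n$ and $r_n$ into $r_n^\circ$. \hfill$\Box$

\subsection{The three steps of the estimator}

Let $q_{\beta,x}=q(x-\beta'W|W,T)$. This is the density of $U+\beta'W$ at $x$, given $(W,T)$. We use four elementary facts.

{\bf (F1)} Fix $R$ and $\eta'>0$. By Assumption A there is $c>0$ such that
\[
\Pb\Big(\inf_{|x|\le R}q_{\beta,x}<c\,\Big|\,T\Big)\le\eta'\qquad\text{whenever }\|\beta\|_2\le2 .
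\]
In particular, $\E[q_{\beta,x}|T]$ is bounded below for $|x|\le R$. For such $x$, the law of $W$ given $(U+\beta'W=x,T)$ has a bounded density with respect to its law given $T$, so it is uniformly sub-Gaussian. Its mean is $\pi_\beta(x,T)=\E[Wq_{\beta,x}|T]/\E[q_{\beta,x}|T]$. Since $|q_{\beta,x}-q_{\beta^*,x}|\le L|b'W|$, we have $\|\pi_\beta(x,T)-\pi(x,T)\|_2\le C\|b\|_2$ in the Euclidean norm.

{\bf (F2)} There is $c>0$ such that $\Pb(|v'W+a(T)|\ge c)\ge c$ for every unit $v$ and every function $a$. Indeed, let $\widetilde W$ be a conditionally independent copy of $W$ given $T$. Then $v'(W-\widetilde W)$ has second moment at least $2/L$ and a bounded fourth moment. Apply the Paley--Zygmund inequality and then the triangle inequality.

{\bf (F3)} Suppose that $\E\exp(zv'\xi)\le\exp(z^2\sigma^2)$ for all unit $v$ and all $|z|\le z_0\le\infty$. For $k\le Cs$ and $\ell=s\log(3p/s)$,
\[
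\E\|\xi\|_{(k)}\le C\big(\sigma\sqrt\ell+\ell/z_0\big).
\]
To see this, take a $1/2$-net of the $k$-sparse unit vectors with at most $e^{C\ell}$ points. The expected maximum over the net is at most $C\ell/z+z\sigma^2$ for every $z\in(0,z_0]$.

{\bf (F4)} For $s<k\le p$ and any $y\in\mathbb R^p$,
\[
\|\mathcal T_ky-\beta^*\|_2\le\big(1+\sqrt{s/(k-s)}\big)\|y-\beta^*\|_{(k+s)} .
\]
Indeed, at most $s$ entries of $y$ on the support of $\beta^*$ are discarded. Each of them is dominated by at least $k-s$ retained entries outside that support, where $y=y-\beta^*$. When $k=p$, no thresholding takes place and the factor can be replaced by one.

\medskip
{\bf Proof of Lemma 1.} Let $\theta^*=(\beta^*,g^*)\in\Theta$, and let $G_j$ be the mean of $\widehat G_j$ given $\theta_j$. Since $q\le L$, we have $\|G_j\|\le C$.

The difference $\Delta=f^*-f_{\theta_j}$ is a function of $(W,T)$, and $|f^*-\Delta|\le h$ on the band. If $|\Delta|\ge2h$, then on the band $f^*$ has the sign of $\Delta$ and $|f^*|\ge|\Delta|/2$. If $|\Delta|<2h$, then $|F(f^*,T)\Delta|\le2h$. In both cases, on the band,
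\[
F(f^*,T)\Delta\ge c\min\{|\Delta|,1\}^{1+\gamma}-Ch .
\]
Let $\beta_j$ be the linear part of $\theta_j$. By (F1) and (F2),
\begin{equation}\label{onept}
\langle G_j,\theta^*-\theta_j\rangle=\frac1{2h}\E\big[\one\{|f_{\theta_j}|\le h\}F(f^*,T)\Delta\big]\ge c\|\beta_j-\beta^*\|_2^{1+\gamma}-Ch .
\end{equation}
The optimality condition of the projection gives
\[
2J^{-1/2}\langle\widehat G_j,\theta^*-\theta_{j+1}\rangle\le\|\theta^*-\theta_j\|^2-\|\theta^*-\theta_{j+1}\|^2-\|\theta_{j+1}-\theta_j\|^2 .
\]
Combining it with $2\langle G_j,\theta_{j+1}-\theta_j\rangle\le J^{-1/2}\|G_j\|^2+J^{1/2}\|\theta_{j+1}-\theta_j\|^2$, we get
\begin{align*}
\langle G_j,\theta^*-\theta_j\rangle\le{}&\frac{\sqrt J}2\big(\|\theta^*-\theta_j\|^2-\|\theta^*-\theta_{j+1}\|^2\big)\\
&+\frac C{\sqrt J}+2\sup_{\theta\in\Theta}|\langle\widehat G_j-G_j,\theta\rangle| .
\end{align*}
For $(\beta,g)\in\Theta$ and any vector $\xi$, we have $|\beta'\xi|\le2\|\xi\|_{(s)}$. We apply (F3) to the linear component of $\widehat G_j-G_j$ and a second moment bound to its $\mathcal H_K$ component. The supremum then has expectation at most $Ch^{-1}\sqrt{\tau_N}$. Averaging over $j$ and using \eqref{onept} and Jensen's inequality completes the proof. \hfill$\Box$

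\medskip
{\bf Proof of Lemma 2.} Write $m=m_N$ and $\delta=\delta_N$. For a cube $I$, let $|a|_I^2=m\int_Ia^2\,dt$. By \eqref{approx} and rounding, each cube has a candidate $P_I$ such that $o_I=|P_I-g^*|_I$ satisfies $m^{-1}\sum_Io_I^2\le C\delta^2$.

Let $P$ be any candidate and put $a=P(t)-g^*(t)$, which is bounded. The excess risk $\mathcal E_t$ of $f_{\beta,P}$, conditionally on $T=t$, satisfies
\begin{equation}\label{two}
c|a|^{1+\gamma}-C\|b\|_2^{1+\gamma}\le\mathcal E_t\le C(|a|+\|b\|_2)^{1+\gamma}.
\end{equation}
The upper bound is obtained as in \eqref{excess}. The lower bound is trivial unless $|a|\ge C\|b\|_2$. In that case, by (F1), the following holds with conditional probability at least $1/2$: $|b'W|\le|a|/2$, and the density of $f^*$ given $(W,T)$ is bounded below on $[-|a|,|a|]$. The two rules then disagree whenever $f^*$ lies between $0$ and $-a/2$, and Assumption B gives the claim.

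Now let $r=|P-P_I|_I$, and suppose that $r\ge C'(\|b\|_2+o_I)$ for a large constant $C'$. Consider the loss of $f_{\beta,P}$ minus the loss of $f_{\beta,P_I}$, multiplied by $\one\{T\in I\}$. By \eqref{two} and the equivalence of norms on polynomials, its mean is at least $cr^{1+\gamma}/m$. It is bounded by one, and its second moment is at most $Cr/m$. Since $r\le C$, Bernstein's inequality shows that $P$ is selected with probability at most
\[
\exp(-cNr^\nu/m)\le\exp\{-c(r/\delta)^\nu\}.
\]
At most $Cl^D$ candidates have $r\le l\delta$, for integers $l\ge1$, where $D$ is the number of coefficients. Summing over $l$, we obtain
\[
|\tilde g-g^*|_I\le C(\|b\|_2+o_I)+\delta\xi_I,\qquad\text{with }\E\xi_I^2\le C .
\]
Average the squares over the cubes and apply Markov's inequality. \hfill$\Box$

\medskip
{\bf Proof of Lemma 3.} Put $e=g^*-\tilde g$, $\pi_i=\pi(V_i,T_i)$ and $\pi_{\beta,i}=\pi_\beta(V_i,T_i)$. We use repeatedly that $\E[B|W,T]\le2Lh$, $\|b\|_2\le h$ and $\|e\|_2\le h$. Decompose $G=G_1+G_2-G_3-G_4$, where
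\begin{align*}
2NhG_1&=\sum_{\mathcal I}B_iY_i(W_i-\pi_i),&2NhG_2&=\sum_{\mathcal I}B_iY_i\pi_i-\sum_{\mathcal J}B_i\omega_i\pi_i,\\
2NhG_3&=\sum_{\mathcal J}B_i\omega_i(\pi_{\beta,i}-\pi_i),&2NhG_4&=\sum_{\mathcal J}B_i\omega_i(W_i-\pi_{\beta,i}).
\end{align*}

\emph{The term $G_2$.} Consider the weights $\omega_i^\circ=B_i\E[Y_i|V_i,T_i]$, $i\in\mathcal J$. On the band, $|f^*|\le h+|e(T)|+|b'W|$. By Assumption B and (F1),
\[
|\omega_i^\circ|\le\min\{1,\ CB_i(h+|e(T_i)|)^\gamma\},\qquad \E|\omega_i^\circ|\le Ch^{1+\gamma}.
\]
Take $C_1$ to be twice the last constant. By Chebyshev's inequality, $\omega^\circ$ is feasible in \eqref{bal} on an event $\Omega$ of probability at least $1-C/(Nh^{1+\gamma})\ge1-C/x$.

At $\omega^\circ$, the two sums in \eqref{bal} are independent and have the same mean. Hence the objective at $\omega^\circ$ has second moment at most $CNh$. The RKHS of $\widetilde K$ is the first-order Sobolev space of $\mathcal H_K$-valued functions on $[-M-1,M+1]$. Assumption C(ii) therefore gives $\|v'\pi\|_{\widetilde K}\le C$. By the reproducing property and the optimality of $\omega$,
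\[
\E\big[\|G_2\|_2\one_\Omega\big]\le C(Nh)^{-1/2}\le C\sqrt{\tau_N/h}.
\]

\emph{The terms $G_3$ and $G_4$.} By (F1) and the $\ell_1$ constraint, $\|G_3\|_2\le Ch^\gamma\|b\|_2$. Next, condition on the batch $\mathcal I$ and on $(V_i,T_i)_{i\in\mathcal J}$, which together determine $\omega$. The vectors $B_i(W_i-\pi_{\beta,i})$, $i\in\mathcal J$, are then independent, centered and sub-Gaussian, and $\|\omega\|_2^2\le C_1Nh$. By (F3), $\E\|G_4\|_{(k+s)}\le C\sqrt{\tau_N/h}$.

\emph{The fluctuation of $G_1$.} By (F1), $\E|BYv'(W-\pi(V,T))|^l\le h\,C^l\,l!$ for all integers $l\ge2$. Thus $G_1-\E G_1$ satisfies the condition of (F3) with $\sigma^2=C/(Nh)$ and $z_0=cNh$. Since $\tau_N\le h$, we get $\E\|G_1-\E G_1\|_{(k+s)}\le C\sqrt{\tau_N/h}$.

\emph{The mean of $G_1$.} Define
\begin{gather*}
V^*=U+{\beta^*}'W,\qquad \pi_0=\pi(-g^*(T),T),\qquad \xi=W-\pi_0,\\
\Delta=b'W+e(T),\qquad \Delta_0=b'\pi_0+e(T),\qquad Q=h+|\Delta|+|\Delta_0| .
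\end{gather*}
Then $B=\one\{|f^*-\Delta|\le h\}$ and $\Delta-\Delta_0=b'\xi$. The vector $\pi_0$ is bounded in norm by Assumption C(ii).

We have $2h\E G_1=\E[BF(f^*,T)(W-\pi(V,T))]$. Replacing $\pi(V,T)$ by $\pi(V^*,T)$ changes this by a vector of norm at most
\[
C\,\E\big[BQ^\gamma|b'W|\big]\le Ch^{1+\gamma}\|b\|_2 .
\]
The variable $W-\pi(V^*,T)$ is centered given $(V^*,T)$. The product $\one\{|f^*-\Delta_0|\le h\}F(f^*,T)$ is a function of $(V^*,T)$, so we may subtract this indicator from $B$ without changing the expectation. Integrating over $y=f^*$, we obtain
\begin{equation}\label{mean}
\E\int\big(\one\{|y-\Delta|\le h\}-\one\{|y-\Delta_0|\le h\}\big)F(y,T)\,\psi_y\,dy,
\end{equation}
where $\psi_y=\{W-\pi(y-g^*(T),T)\}\,q_{\beta^*,\,y-g^*(T)}$.

Note that $\psi_0=q_0\xi$ with $q_0=q_{\beta^*,-g^*(T)}$. By Assumptions A(iii) and C(ii), $|v'(\psi_y-\psi_0)|\le C|y|(1+|v'\xi|)$. The two indicators in \eqref{mean} differ on a set of length at most $2|b'\xi|$, on which $|y|\le Q$. So replacing $\psi_y$ by $\psi_0$ changes \eqref{mean}, in any direction $v$, by at most
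\[
C\,\E\big[|b'\xi|\,Q^{1+\gamma}(1+|v'\xi|)\big]\le C\|b\|_2\,\E(h+|e(T)|)^{1+\gamma}\le Ch^{1+\gamma}\|b\|_2 .
\]
Here we conditioned on $T$ and then used $1+\gamma\le2$.

The map $z\mapsto\int_{z-h}^{z+h}F(y,T)\,dy$ is absolutely continuous. The remaining integral over $y$ therefore equals $2h^\gamma\,\Gamma\,b'\xi$, where
\[
\Gamma=\frac1{2h^\gamma}\int_0^1\big\{F(\Delta_0+z\,b'\xi+h,T)-F(\Delta_0+z\,b'\xi-h,T)\big\}\,dz .
\]
We have shown that
\begin{equation}\label{lin}
\big\|h^{1-\gamma}\E G_1-Sb\big\|_2\le Ch\|b\|_2,\qquad S=\E[q_0\Gamma\,\xi\xi'] .
\end{equation}

The matrix $S$ is symmetric. By Assumption B, $|\Gamma|\le L(Q/h)^\gamma\le LQ/h$. Since $\E(Q/h)^2\le C$, we get $v'Sv\le C_S$ for a constant $C_S$. Assumption B also gives $\Gamma\ge c$ on the event $E=\{|\Delta|\le h/2,\ |\Delta_0|\le h/2\}$, and $\Pb(E^c)\le C/C_2^2$ by \eqref{cond}. By H\"older's inequality,
\[
v'Sv\ge c\,\E[q_0(v'\xi)^2\one_E]-C\,\Pb(E^c)^{1/4}.
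\]
By (F1) and (F2), this is at least a constant $c_S\in(0,C_S)$ once $C_2$ is large.

\emph{Conclusion.} Take $\lambda=1/C_S$, so that $I-\lambda S$ has operator norm at most $1-c_S/C_S$. By \eqref{lin} and the bound on $G_3$, for $h_0$ small there is a constant $\rho_0<1$ with
\[
\|\beta+\lambda h^{1-\gamma}G-\beta^*\|_{(k+s)}\le\rho_0\|b\|_2+\lambda h^{1-\gamma}\|G_1-\E G_1+G_2-G_4\|_{(k+s)} .
\]
Choose an integer $k_0\ge2$ with $\rho:=(1+(k_0-1)^{-1/2})\rho_0<1$. The lemma follows from (F4) and Markov's inequality on $\Omega$. \hfill$\Box$

\subsection{Proof of Theorem 2}

We use the sparse Varshamov--Gilbert lemma (Massart, 2007, Lemma 4.10). For $1\le s'\le p/4$, it provides binary vectors of weight $s'$ and length $p$, with mutual Hamming distances greater than $s'/2$, whose number has logarithm at least $c\,s'\log(p/s')$. Take $s'=\min\{s,\lfloor p/4\rfloor\}$ and rescale; if $p<4$, use two opposite coordinate vectors instead. For each $\epsilon\le1$ this gives a set $\mathcal B$ of $s$-sparse vectors of norm $\epsilon$, with mutual distances at least $\epsilon/\sqrt2$, $|\mathcal B|\ge2$ and $\log|\mathcal B|\ge cn\tau_n$.

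Draw $\beta$ uniformly from $\mathcal B$, and draw $g$ independently from a prior on the unit ball of $\mathcal H_K$. Let $\mathsf I$ be the mutual information between $\beta$ and the data. By Fano's inequality, if
\begin{equation}\label{fano}
\mathsf I\le\tfrac1{10}\log|\mathcal B|,
\end{equation}
then every estimator has error at least $\epsilon/3$ with probability at least $1/4$. The next lemma bounds $\mathsf I$ by the Fisher information of a blurred link.

\begin{lem}
For each fixed $\beta\in\mathcal B$, let $\mathcal G$ be a $\sigma$-field that is generated by $T_1$, by the observations $2,\dots,n$, and by some function of these and of the random coefficients defining $g$. Suppose that $\bar F(u)=\E[F(u+g(T_1))\,|\,\mathcal G]$ is absolutely continuous. Then
\[
\mathsf I\le n\epsilon^2\max_{\beta\in\mathcal B}\ \E\int\frac{\dot{\bar F}(u)^2}{1-\bar F(u)^2}\,du ,
\]
where the dot denotes the derivative and $0/0=0$.
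\end{lem}

{\bf Proof.} Let $\mathcal D=(U_i,T_i,Y_i)_{i\le n}$. Its law is the same for all $\beta\in\mathcal B$, because $\beta'W_i\sim N(0,\epsilon^2)$. Let $P_0$ be the product of this law and the law of $W_{1:n}$, and let $P_\beta$ be the law of the data given $\beta$. Writing $I_\beta$ for mutual information at fixed $\beta$, we have
\[
\mathsf I\le\max_\beta\mathrm{KL}(P_\beta\|P_0)=\max_\beta I_\beta(W_{1:n};\mathcal D).
\]
The $W_i$ are independent and the observations are exchangeable. By the chain rule,
\[
I_\beta(W_{1:n};\mathcal D)\le n\,I_\beta(W_1;\mathcal D,W_{2:n})\le n\,I_\beta(W_1;Y_1|U_1,\mathcal G).
\]
The last step holds because $(\mathcal D,W_{2:n})$ is determined by $(Y_1,U_1,\mathcal G)$, and $W_1$ is independent of $(U_1,\mathcal G)$.

Put $\phi=(1+\bar F)/2$ and $R=\beta'W_1$. Given $U_1=u$ and $\mathcal G$, the information between $W_1$ and $Y_1$ is
\[
\mathrm{Ent}[\phi(u+R)]+\mathrm{Ent}[1-\phi(u+R)],
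\]
where $\mathrm{Ent}[\psi]=\E[\psi\log\psi]-\E\psi\log\E\psi$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{Ent}[\psi(R)]\le\frac12\epsilon^2\,\E[\dot\psi(R)^2/\psi(R)]$. Apply it to both terms, and note that $\dot\phi^2/\{\phi(1-\phi)\}=\dot{\bar F}^2/(1-\bar F^2)$. Finally integrate over $U_1$, whose density is at most one. \hfill$\Box$

\medskip
\emph{The bound with $g=0$.} In case (a) with $\gamma>1/2$, we have $\int\dot F^2<\infty$ and $|F|\le1/2$, so Lemma 4 gives $\mathsf I\le Cn\epsilon^2$. In case (a) with $\gamma<1/2$, splitting the integral at $|u|=2|y|$ shows that
\begin{equation}\label{shift}
\int\{F(u+y)-F(u)\}^2\,du\le C|y|^\nu\qquad(y\in\mathbb R).
\end{equation}
Bounding the Kullback--Leibler divergence from the model $\beta=0$ by the $\chi^2$ divergence gives $\mathsf I\le Cn\epsilon^\nu$. In case (b), $\mathsf I$ is at most $n$ times the conditional entropy of $Y$ given $U$. This entropy is at most $C\epsilon$, because $\Pb(Y=1|U)$ is the standard normal distribution function at $U/\epsilon$.

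In every case, \eqref{fano} holds for $\epsilon=cr_n^\circ$. This proves the second assertion of the theorem, and also the first when $\gamma>1/2$. For $\gamma<1/2$ we have $r_n\simeq r_n^\circ+\sqrt{\tau_n}\,\delta_n^{1/2-\gamma}$. It therefore remains to find a prior on $g$ for which
\begin{equation}\label{goal}
\mathsf I\le Cn\epsilon^2\delta_n^{2\gamma-1}.
\end{equation}

Write $\delta=\delta_n$ and $m=m_n$. For a partition into $m'$ equal cubes, take rescaled translates $\varphi_j$ of a fixed smooth function, with values in $[0,1]$, equal to one on the $j$th cube and supported in the cube with the same center and three times the side. Their supports have bounded overlap. Differentiation, and interpolation between integer orders, give
\begin{equation}\label{bumps}
\Big\|\sum_j\theta_j\varphi_j\Big\|_K\le C(m')^\alpha\|\theta\|_\infty,\qquad \Big\|\sum_j\theta_j\varphi_j\Big\|_\infty\le3^d\|\theta\|_\infty .
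\end{equation}

\emph{Case (a) with $\gamma<1/2$.} Use $m$ cubes and $g=\sum_j\theta_j\varphi_j$. The $\theta_j$ are independent and uniform on $[-\sigma,\sigma]$, where $\sigma=c_1\delta$. By \eqref{bumps}, $\|g\|_K\le1$ if $c_1$ is small. Let $j$ index the cube containing $T_1$. Let $\mathcal G$ reveal $T_1$, the observations $2,\dots,n$, and all coefficients except $\theta_j$.

Given $\mathcal G$, the value $g(T_1)$ is a known constant plus $\theta_j$. Let $\varrho$ be the conditional density of $\theta_j$. Up to a shift and a reflection of $\varrho$, the function $\dot{\bar F}$ is the convolution of $\varrho$ with the measure $dF$. The part of $dF$ in $[-\delta,\delta]$ has mass $\delta^\gamma$. The rest has a density with squared $L_2$-norm at most $C\delta^{2\gamma-1}$. By Young's inequality,
\[
\int\dot{\bar F}^2\le C\delta^{2\gamma}\int\varrho^2+C\delta^{2\gamma-1}.
\]

Fix $T_1$ and the other coefficients. Let $p_\theta$ be the density of the observations $2,\dots,n$ when $\theta_j=\theta$, and let $\bar p$ be its average over $\theta$. Then $\varrho(\theta)=p_\theta/(2\sigma\bar p)$. By Jensen's inequality,
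\[
\E\int\varrho^2\le\frac1{2\sigma}\sup_\theta\int\frac{p_\theta^2}{\bar p}\le\frac1{2\sigma}\sup_{\theta,\tilde\theta}\int\frac{p_\theta^2}{p_{\tilde\theta}}\le\frac1{2\sigma}\Big(1+\frac{C\delta^\nu}m\Big)^n\le\frac C\delta .
\]
The third inequality uses $|F|\le1/2$, \eqref{shift}, and the fact that the support of $\varphi_j$ has volume at most $3^d/m$. The last one uses $m\simeq n\delta^\nu$. Since $|\bar F|\le1/2$, Lemma 4 yields \eqref{goal}.

\emph{Case (b).} Noiseless labels can confine a single coefficient to a short interval. We therefore hide a coefficient at a random scale, chosen so that the other labels say nothing about it.

At level $l\ge0$, use $2^{ld}m$ cubes with functions $\varphi_{lj}$, and put
\[
\sigma_l=c_1\delta\,2^{-l(\alpha d+1)},\qquad g=\sum_{l\ge0}\sigma_l\sum_j\theta_{lj}\varphi_{lj}.
\]
The $\theta_{lj}$ are independent with density $(1-|x|)_+$. Let $g_{<l}$ be the sum over the levels below $l$. By \eqref{bumps}, $\|g\|_K\le1$ if $c_1$ is small, and $\|g-g_{<l}\|_\infty\le2\cdot3^d\sigma_l$.

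Let $j(l)$ index the level-$l$ cube containing $T_1$. Call level $l$ \emph{free} if there is no $i\ge2$ such that
\[
T_i\in\operatorname{supp}\varphi_{l,j(l)}\qquad\text{and}\qquad|U_i+\beta'W_i+g_{<l}(T_i)|\le2\cdot3^d\sigma_l .
\]
Here $\nu=1$, so $m\simeq n\delta$. The union bound gives
\[
\Pb(l\text{ is not free})\le\frac{Cn\sigma_l}{2^{ld}m}\le\frac{C\,2^{-ld}\sigma_l}{\delta}.
\]
Hence the first free level $\Lambda$ is finite almost surely, and
\begin{equation}\label{stop}
\E\,\sigma_\Lambda^{-1}\le\sigma_0^{-1}+\sum_{l\ge0}\frac{\Pb(l\text{ is not free})}{\sigma_{l+1}}\le\frac C\delta .
\end{equation}

The event $\{\Lambda=l\}$ depends only on $T_1$, on $X_2,\dots,X_n$ and on the coefficients of the levels below $l$. On this event, no label $Y_i$ with $i\ge2$ depends on $\theta_{l,j(l)}$. Indeed, either $\varphi_{l,j(l)}(T_i)=0$, or $Y_i=\sgn(U_i+\beta'W_i+g_{<l}(T_i))$.

Let $\mathcal G$ reveal $T_1$, the observations $2,\dots,n$, the level $\Lambda$, and all coefficients except $\theta_{\Lambda,j(\Lambda)}$. By the preceding paragraph, the hidden coefficient still has density $(1-|x|)_+$ given $\mathcal G$. Moreover, $g(T_1)$ is a known constant plus $\sigma_\Lambda$ times this coefficient. If $\Psi$ denotes its distribution function, then
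\[
\int\frac{\dot{\bar F}^2}{1-\bar F^2}=\frac1{\sigma_\Lambda}\int_{-1}^1\frac{\dot\Psi^2}{\Psi(1-\Psi)}\le\frac8{\sigma_\Lambda}.
\]
Lemma 4 and \eqref{stop} give \eqref{goal} with $\gamma=0$.

In both cases, \eqref{fano} holds for $\epsilon=c\sqrt{\tau_n}\,\delta_n^{1/2-\gamma}$. This completes the proof. \hfill$\Box$

\section{Discussion and Future Work}

We have found the minimax rate for the sparse linear part of a partially linear Bayes rule. The nonparametric term in \eqref{old} can always be avoided under our assumptions. The stronger oracle property is different: below the margin exponent $1/2$ it fails, unless the sparse part is already as complex as the nonlinear part. In that regime the mutual dependence of sparsity and functional complexity belongs to the problem, whatever the estimator.

Several questions remain. Our estimator is not the penalized hinge-loss minimizer, and we do not claim that the latter attains $r_n$. The tuning uses $(s,\alpha,\gamma,L)$, so an adaptive version would be useful. At $\gamma=1/2$, Theorem 1 gives $\sqrt{\tau_n}$, but we have no matching lower bound and expect a logarithmic improvement. Finally, the cancellation in \eqref{mean} requires the label noise to depend on $Z$ only through the linear index. We have not determined the rate for $\beta^*$ when this fails.

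\end{document}
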